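# Joint Spectrum Estimation from Samples, and Amenability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recovering several covariance matrices up to a common rotation, given samples from each population. For one population this is the problem of estimating the eigenvalues, which Kong and Valiant solved to any fixed accuracy with $d^{1-c}$ samples in dimension $d$. We determine when this is possible for several populations. First, we show that with polynomially sublinear data the method of moments is complete. Two well-conditioned tuples whose mixed moments agree up to degree $k$ cannot be distinguished, after a random rotation, from $o(d^{1-2/(k+1)})$ Gaussian samples. This threshold is sharp, and it gives the exact asymptotic minimax risk of every Lipschitz rotation-invariant parameter. We then show that the attainable error for a tuple is, up to the square root of a logarithm, its distance $h$ from tuples that split into blocks of bounded size. A polynomial-time algorithm achieves and certifies error $2h\sqrt{\log(e/h)}$, and no algorithm can guarantee less than $h/2$. Consequently, the Kong–Valiant consistency theorem extends to a limiting joint distribution if and only if the von Neumann algebra it generates is amenable.

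## 1 Introduction

The eigenvalues of a covariance matrix are what remains of it when the coordinate system is forgotten. Kong and Valiant [1] proved that they are much cheaper to learn than the matrix. Any fixed accuracy can be reached with $d^{1-c}$ samples, which is far too few to find the eigenvectors.

Much of multivariate analysis involves several covariance matrices on the same space: those of the classes in a discrimination problem, say, or of a training and a test distribution. Their separate spectra then omit the main point, which is how the eigenspaces of one matrix sit relative to those of the others. What remains when coordinates are forgotten is now the tuple up to simultaneous rotation, which we call the *joint spectrum*. For commuting matrices it is the list of joint eigenvalues. In general it has no such description. This paper answers the following question: *which joint spectra can be recovered from polynomially fewer samples than the dimension?*

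The answer is a notion from operator algebras. One symmetric matrix generates a commutative algebra, but commutativity is not the reason that its spectrum can be estimated. The reason is the weaker property of amenability, and recovery fails whenever that property does.

### 1.1 Setup and Definitions

Fix the number of populations $r$. Let $\mathcal T_d$ be the set of tuples $A=(A_1,\dots,A_r)$ of real symmetric $d\times d$ matrices with $0\preceq A_j\preceq I$. Operations on tuples act componentwise, and $\|A\|_F^2=\sum_j\|A_j\|_F^2$. Our loss is
$$\operatorname{dist}(A,B)=\min_{O\in O(d)}\frac{\|A-OBO^T\|_F}{\sqrt{rd}}\in[0,1].$$
For $r=1$ this is the Wasserstein-2 distance between the spectral distributions.

The unknown tuple is $\Sigma\in\mathcal T_d$. We observe $n$ independent samples from each of $r$ centered populations with covariances $\Sigma_1,\dots,\Sigma_r$. Our upper bounds assume only that $\mathbf E\langle y,v\rangle^4\le\beta$ for every sample $y$ and unit vector $v$, with $\beta\ge3$ fixed. This includes the model of [1]. Our lower bounds hold for Gaussian populations. We write $P_A$ for the law of the Gaussian data when $\Sigma=OAO^T$ and $O$ is uniformly random.

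For a word $w=(w_1,\dots,w_l)$ over $\{1,\dots,r\}$, the *mixed moment* of degree $|w|=l$ is
$$\tau_w(A)=\tfrac1d\operatorname{tr}(A_w),\qquad A_w=A_{w_1}\cdots A_{w_l}.$$
Let $m_k(A)$ be the vector of all moments of degrees $1,\dots,k$.

A *$b$-block tuple* is a direct sum of tuples of size at most $b$. Let $h_b(A)$ be the distance from $A$ to the set of $b$-block tuples in $\mathcal T_d$. The blocks may lie in any orthonormal basis, since $\operatorname{dist}$ allows a rotation. We also put
$$\psi(h)=2h\sqrt{\log(e/h)},$$
which is continuous and increasing on $[0,1]$, with $\psi(0)=0$.

Finally, a sequence $\Sigma^{(d)}\in\mathcal T_d$, indexed by an infinite set of dimensions, *converges to $\mu$* if $\tau_w(\Sigma^{(d)})\to\mu(w)$ for every word $w$. The limits are the moments of operators $x_1,\dots,x_r$ that generate a von Neumann algebra $M_\mu$ with a faithful normal trace $\tau$. This algebra is *amenable* if each of its finite subsets can be approximated arbitrarily well, in the norm $\|x\|_2=\tau(x^*x)^{1/2}$, within a finite-dimensional $*$-subalgebra. Our two theorems and their proofs do not use von Neumann algebras. These enter only through Corollary 2.

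### 1.2 Related Work

**Spectrum Estimation.** El Karoui [2] recovered a single spectrum with $n$ proportional to $d$. Kong and Valiant [1] reached $n=d^{1-o(1)}$, using cycle statistics that estimate the $k$th moment once $n\gg d^{1-2/k}$. These statistics, and a matching lower bound for that one moment, come from Li, Nguyen and Woodruff [3]. For several matrices the classical model assumes common principal components [4]. Recent moment methods for variance components [5] also take simultaneous diagonalizability as their basic assumption. In our notation this is the case $h_1=0$.

**Indistinguishability.** A Wishart matrix is close in total variation to a Gaussian one when $n^3\ll d$ [6], and [7] treats general covariances. For one population these results are the counterpart of the case $k=2$ of our Theorem 1. Chételat and Wells [8] found the further thresholds $n=d^{1-2/k}$ for the identity covariance.

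Yang [9] proves sketching lower bounds for one randomly rotated matrix by following a path along which its spectral moments stay constant. Fanizza, O'Donnell and Wadhwa [10] prove nearly quadratic lower bounds for the spectrum of one quantum state. Chen and Li [11] pass from indistinguishability by polynomials of logarithmic degree to full indistinguishability, for one orthogonally invariant matrix against a Gaussian null. For tuples we have neither eigenvalue coordinates nor a path of constant moments, and our proof is different.

**Amenability.** Connes [12] proved that the various definitions of amenability agree. Jung [13] showed that amenable algebras are exactly those whose matrix approximations are essentially unique; see also [14]. Combined with moment estimation, his theorem already gives the positive half of our Corollary 2 for unitary conjugation. It does not give a statistical lower bound, since samples could reveal more than the limiting moments.

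Haagerup [15] showed that tuples which are approximately intertwined by a doubly stochastic family of operators are approximately unitarily equivalent. Our Proposition 1 is a nearly linear version of this for the case that we need. The relaxation it uses is a quantum transport cost in the sense of [16].

**Property Testing.** Newman and Sohler [17] proved that hyperfinite graphs of bounded degree are approximately determined by their local statistics, and [18] gives a converse. Schramm [19] transferred hyperfiniteness from a graph limit to a sequence of graphs with a logarithmic loss. Elek [20] developed related ideas for modules in the rank metric. Our main theorem has the same shape as these results. For graphs, however, it is immediate that a tester sees only local statistics. Here the estimator sees almost $d^2$ real numbers, and the corresponding statement is Theorem 1.

### 1.3 Summary of Approach and Results

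We start from a routine extension of the cycle estimator of [1, 3].

**Fact 1.** *Let $n\ge k\ge2$. For each word of length at most $k$ there is an unbiased polynomial-time estimator with*
$$\mathbf E\big(\hat\tau_w-\tau_w(\Sigma)\big)^2\le C_{k,\beta}\Big(\frac1n+\frac{d^{k-2}}{n^k}\Big).$$

Our first theorem says that, until the next moment becomes estimable, the samples contain no other rotation-invariant information.

**Theorem 1 (Completeness of Moments).** *Let $A,B\in\mathcal T_d$ have all eigenvalues at least $\eta>0$, and suppose that $m_k(A)=m_k(B)$. Then for every $n$,*
$$d_{TV}(P_A,P_B)\le C_{r,k,\eta}\; d\,\Big(\frac nd\Big)^{(k+1)/2}.$$

The threshold is sharp. If a moment of degree $k+1$ differs by a constant, Fact 1 separates $A$ from $B$ as soon as the right-hand side tends to infinity. Between consecutive thresholds we obtain the minimax risk of every Lipschitz invariant parameter, including its constant.

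**Corollary 1.** *Fix $k\ge2$, and let $n/d^{1-2/k}\to\infty$ and $n/d^{1-2/(k+1)}\to0$. Let $f_d:\mathcal T_d\to\mathbb R$ satisfy $|f_d(A)-f_d(B)|\le\operatorname{dist}(A,B)$. Then the minimax expected absolute error for estimating $f_d(\Sigma)$ is*
$$\tfrac12\max\big\{|f_d(A)-f_d(B)|:\ m_k(A)=m_k(B)\big\}+o(1).$$

For one matrix, enough moments determine the spectrum. For several matrices they need not, and $h_b$ measures the extent of the failure.

**Theorem 2 (Main Theorem).**

*(a) For every $b$ and $\epsilon>0$ there are $c>0$ and a polynomial-time algorithm with the following guarantee. Given $n\ge d^{1-c}$ samples per population, it returns $\hat\Sigma\in\mathcal T_d$ and a number $\hat R$ such that*
$$\operatorname{dist}(\hat\Sigma,\Sigma)\le\hat R\le\psi\big(h_b(\Sigma)\big)+\epsilon$$
*with probability $1-o(1)$ as $d\to\infty$, uniformly over all populations.*

*(b) For every $c,\epsilon>0$ there is $b$ such that, for all large $d$ and every $\Sigma\in\mathcal T_d$, there are $A,B\in\mathcal T_d$ with the following properties:*

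1. *$\operatorname{dist}(A,\Sigma)\le\epsilon$ and $B$ is a $b$-block tuple, so that $\operatorname{dist}(A,B)\ge h_b(\Sigma)-\epsilon$;*
2. *$A$ and $B$ have the same moments of degree at most $1/\epsilon$;*
3. *$d_{TV}(P_A,P_B)\le\epsilon$ for all $n\le d^{1-c}$.*

Part (b) applies near every tuple. Any estimator errs by at least $(h_b(\Sigma)-\epsilon)/2$, with probability at least $(1-\epsilon)/2$, on some rotation of $A$ or $B$. Likewise, an error bar that is valid for all tuples must cover both $A$ and $B$, so it must be that large on data from $P_A$. Thus, in the limit $c\to0$ and $b\to\infty$, the two parts match up to the factor $4\sqrt{\log(e/h)}$.

**Corollary 2 (Consistency Is Equivalent to Amenability).** *Let $\mu$ be the limit of a sequence of tuples.*

*(a) If $M_\mu$ is amenable and $n_d\ge d^{1-o(1)}$, then $\operatorname{dist}(\hat\Sigma,\Sigma^{(d)})\to0$ in probability along every sequence converging to $\mu$. One algorithm achieves this for all such $\mu$.*

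*(b) If $M_\mu$ is not amenable, there are $\epsilon>0$ and sample sizes $n_d=d^{1-o(1)}$ for which the following holds. Every algorithm, even one that knows $\mu$, has error at least $\epsilon$ with probability at least $1/2-o(1)$ on some Gaussian sequence converging to $\mu$.*

For $r=1$, part (a) is Corollary 2 of [1].

The algorithm compares $\Sigma$ with repetitions of a small pattern. For $Z\in\mathcal T_a$, let $Z^{[d]}\in\mathcal T_d$ be the direct sum of $\lfloor d/a\rfloor$ copies of $Z$, padded with zeros. We relax the rotation in $\operatorname{dist}(A,Z^{[d]})$ to a random matrix, and define
$$Q(A,Z)=\min\Big\{\frac{\mathbf E\|AW-WZ\|_F^2}{rd}\ :\ \mathbf E\,WW^T=I_d,\ \ \mathbf E\,W^TW=\frac daI_a\Big\}.\tag{1}$$
The minimum is over centered, jointly Gaussian $d\times a$ matrices $W$. It is a semidefinite program in the covariance of $W$. Unlike the distance, it is determined by the moments, and it loses only a logarithm.

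**Proposition 1.** *For fixed $a$, uniformly over $A\in\mathcal T_d$ and $Z\in\mathcal T_a$ as $d\to\infty$,*
$$\sqrt{Q(A,Z)}-o(1)\le\operatorname{dist}(A,Z^{[d]})\le\psi\big(\sqrt{Q(A,Z)}\big)+o(1).$$

**Proposition 2.** *For every $Z\in\mathcal T_a$ and $\gamma>0$ there are an integer $k$ and a polynomial $\pi_Z$ such that $|Q(A,Z)-\pi_Z(m_k(A))|\le\gamma$ for all $d$ and all $A\in\mathcal T_d$.*

It is essential that the function $\psi$ in Proposition 1 does not depend on the size $a$ of the pattern.

### 1.4 Organization of Paper

Section 2 proves Fact 1. Section 3 states the recovery algorithm and derives Theorem 2 and Corollary 2. Section 4 proves Propositions 1 and 2. Section 5 proves Theorem 1 and can be read on its own. Section 6 gives examples and limitations. Appendix A contains the operator-algebraic step in Corollary 2, and Appendix B proves Corollary 1.

## 2 Estimating the Mixed Moments

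We treat $k$ as a constant, so we can afford to split the sample.

> **Algorithm 1 (Estimating a Mixed Moment).**
> **Input:** the samples, and a word $w$ of length $l\le k$.
> Split each population's samples into $k$ batches of size $m=\lfloor n/k\rfloor$. Let $S_j^{(i)}$ be the average of $yy^T$ over batch $i$ of population $j$.
> **Output:** $\hat\tau_w=\frac1d\operatorname{tr}\big(S^{(1)}_{w_1}\cdots S^{(l)}_{w_l}\big)$.

*Proof of Fact 1.* The factors are independent, so $\hat\tau_w$ is unbiased. Write each factor as its mean plus a centered part, and expand the product. A term with $s\ge1$ centered parts is an average of $m^s$ orthogonal random variables. Centering is an orthogonal projection, so the second moment of this term is at most
$$\frac{1}{d^2m^s}\,\mathbf E\prod_{i=1}^s(y_i^TM_iy_{i+1})^2.$$
Here $y_1,\dots,y_s$ are independent samples, $y_{s+1}=y_1$, and the $M_i$ are deterministic matrices of operator norm at most 1.

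The fourth moment bound and Cauchy–Schwarz give $\mathbf E(y^TGy)(y^THy)\le\beta\operatorname{tr}G\operatorname{tr}H$ for $G,H\succeq0$. For $s=1$ the expectation above is therefore at most $\beta d^2$. For $s\ge2$, integrate the samples in order. The first leaves $\beta|y_2|^2|y_s|^2$, each of $y_2,\dots,y_{s-1}$ contributes a factor $\beta d$, and the last contributes $\mathbf E|y_s|^4\le\beta d^2$. The total is $\beta^sd^s$. The mean squared error is thus $O\big(1/n+\sum_{s=2}^kd^{s-2}/n^s\big)$. The largest term of this geometric sum is its first or its last. ∎

## 3 From Moments to Joint Spectrum

### 3.1 The Algorithm

Finitely many patterns suffice to approximate all $b$-block tuples.

**Lemma 1.** *For every $b$ and $\gamma>0$ there are $a$ and a finite set $\mathcal Z\subset\mathcal T_a$ such that, for all large $d$, every $b$-block tuple in $\mathcal T_d$ is within $\gamma$ of $Z^{[d]}$ for some $Z\in\mathcal Z$.*

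*Proof.* Replace each block by a point of a finite $\gamma/2$-net, in operator norm, of $\mathcal T_1\cup\dots\cup\mathcal T_b$. Suppose the net has $L$ points and the $i$th is used $c_i$ times. Let $Z$ contain $\lfloor c_ia/d\rfloor$ copies of the $i$th point, padded with zeros to size $a$. Only finitely many $Z$ arise in this way. After permuting blocks, the rounded tuple and $Z^{[d]}$ agree outside a fraction $Lb/a+a/d$ of the coordinates. Take $a$ large, and then $d$ large. ∎

> **Algorithm 2 (Moments to Joint Spectrum).**
> **Input:** the samples, and parameters $b$ and $\gamma$.
> 1. Take $\mathcal Z$ from Lemma 1, and the polynomials $\pi_Z$, $Z\in\mathcal Z$, from Proposition 2 with a common $k\ge2$. None of these depend on $d$.
> 2. Compute the estimate $\hat m$ of $m_k(\Sigma)$ with Algorithm 1.
> 3. Let $\hat Z$ minimize $\pi_Z(\hat m)$ over $\mathcal Z$. Let $\hat q$ be $\pi_{\hat Z}(\hat m)+2\gamma$, clipped to $[0,1]$.
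>
> **Output:** $\hat\Sigma=\hat Z^{[d]}$ and $\hat R=\psi(\sqrt{\hat q})+\gamma$.

*Proof of Theorem 2(a).* Take $c=1/k$. By Fact 1, $\hat m-m_k(\Sigma)\to0$ in probability, uniformly over the populations. So with probability $1-o(1)$ we have $|\pi_Z(\hat m)-Q(\Sigma,Z)|\le2\gamma$ for all $Z\in\mathcal Z$. On this event, Lemma 1 and the first inequality of Proposition 1 give, for large $d$,
$$Q(\Sigma,\hat Z)\le\hat q\le\min_{Z\in\mathcal Z}Q(\Sigma,Z)+4\gamma\le\big(h_b(\Sigma)+\gamma\big)^2+5\gamma.$$
The second inequality of Proposition 1 gives $\operatorname{dist}(\hat\Sigma,\Sigma)\le\hat R$. Since $\psi$ is uniformly continuous, $\hat R\le\psi(h_b(\Sigma))+\epsilon$ when $\gamma$ is small enough in terms of $\epsilon$. ∎

### 3.2 The Lower Bound

Theorem 1 requires exact equality of moments. The next lemma obtains it from approximate equality by adding a few coordinates.

**Lemma 2.** *For every $k$ there are constants $b_0$ and $C_0$ with the following property. If $A,B\in\mathcal T_m$ and $p\ge C_0\big(1+m\,|m_k(A)-m_k(B)|\big)$, then there are $b_0$-block tuples $G,G'\in\mathcal T_p$ with $m_k(A\oplus G)=m_k(B\oplus G')$.*

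*Proof.* Let $\mathbf t(X)=(\operatorname{tr}X_w)_{1\le|w|\le k}$, which is additive under direct sums. Let $\mathcal L$ be the span of the ranges of the derivatives of $\mathbf t$ at all interior points of all the sets $\mathcal T_m$. Integration along a segment shows that $\mathbf t(X)-\mathbf t(X')\in\mathcal L$ for interior tuples of equal size. By continuity this holds for all tuples of equal size.

Finitely many of the ranges span $\mathcal L$. Let $X_0$, of size $b_0$, be the direct sum of the corresponding interior points. The map $X\mapsto\mathbf t(X)-\mathbf t(X_0)$ from $\mathcal T_{b_0}$ to $\mathcal L$ has a surjective derivative at $X_0$. Its image therefore contains a ball about 0 in $\mathcal L$.

Put $s=\lfloor p/b_0\rfloor$. If $C_0$ is large, then $(\mathbf t(A)-\mathbf t(B))/s$ lies in this ball, so it equals $\mathbf t(X_1)-\mathbf t(X_0)$ for some $X_1\in\mathcal T_{b_0}$. Take $G=X_0^{[p]}$ and $G'=X_1^{[p]}$. ∎

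*Proof of Theorem 2(b).* Fix $k\ge\max(2/c,1/\epsilon)$ and a small $\theta>0$, and let $p=\lceil\theta d\rceil$. The vectors $m_k(Z)$, over tuples $Z$ of all sizes, form a bounded set. Choose finitely many $Z$ whose moment vectors form a $\theta/(4C_0)$-net of this set. Let $b\ge b_0$ bound their sizes.

Let $A'$ be the restriction of $\Sigma$ to the first $d-p$ coordinates. Choose $Z$ from the net with moments closest to those of $A'$, and put $B'=Z^{[d-p]}$. For large $d$ we have $|m_k(A')-m_k(B')|\le\theta/(2C_0)$, so Lemma 2 supplies $G$ and $G'$. Set
$$A=\theta I+(1-\theta)(A'\oplus G),\qquad B=\theta I+(1-\theta)(B'\oplus G').$$
Then $m_k(A)=m_k(B)$, all eigenvalues are at least $\theta$, and $B$ is a $b$-block tuple. Moreover $\operatorname{dist}(A,\Sigma)\le\theta+\sqrt{2p/d}\le\epsilon$ if $\theta$ is small. Theorem 1 bounds the total variation distance by $Cd^{1-c(k+1)/2}$, which tends to 0. ∎

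### 3.3 Consistency

Appendix A proves the following translation between $h_b$ and amenability.

**Proposition 3.** *Let $\Sigma^{(d)}$ converge to $\mu$. If $M_\mu$ is amenable, then $\lim_b\limsup_dh_b(\Sigma^{(d)})=0$. Otherwise $h_*:=\inf_b\liminf_dh_b(\Sigma^{(d)})>0$.*

*Proof of Corollary 2.* (a) Apply Theorem 2(a) with $b=i$ and $\epsilon=1/i$. It succeeds with probability at least $1-1/i$ whenever $d\ge d_i$ and $n\ge d^{1-c_i}$, for some $d_i\ge i$ and $c_i>0$. Given $n$ and $d$, run it with the largest admissible $i$. If $n_d\ge d^{1-o(1)}$, this index tends to infinity. Since $h_b$ is nonincreasing in $b$, Proposition 3 shows that the error tends to 0.

(b) Fix a sequence $\Sigma^{(d)}$ converging to $\mu$. Apply Theorem 2(b) with $c=\epsilon=1/i$ to obtain block sizes $b_i$. Choose increasing $d_i$ so that, for $d\ge d_i$, its conclusion holds and $h_{b_i}(\Sigma^{(d)})\ge h_*-1/i$. For $d_i\le d<d_{i+1}$, put $n_d=\lfloor d^{1-1/i}\rfloor$ and take the corresponding pair $A^{(d)},B^{(d)}$.

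Each moment is Lipschitz in $\operatorname{dist}$, so both sequences converge to $\mu$. Their distance is at least $h_*-o(1)$, and the total variation distance between their data is $o(1)$. Hence, for each $d$, any algorithm errs by at least $h_*/2-o(1)$, with probability at least $1/2-o(1)$, on some rotation of one of the two. These rotations form the required sequence. ∎

## 4 Moments and Transport Distance

For every $d\times a$ matrix $M$ we have $\|A_jM-MZ_j\|_F\le\|M\|_F$, because all eigenvalues lie in $[0,1]$. In particular $Q\le1$. We write $\|\cdot\|_*$ for the trace norm.

### 4.1 Proof of Proposition 1

For the first inequality, take an optimal rotation and split it into $d\times a$ blocks $O_1,\dots,O_{\lfloor d/a\rfloor}$. Let $\Pi$ be the projection onto its remaining columns, of which there are fewer than $a$. Put $W=\sum_tg_tO_t+\Pi G/\sqrt a$, where the $g_t$ and the entries of $G$ are independent standard Gaussians. This matrix is feasible in (1), and it gives $Q(A,Z)\le\operatorname{dist}(A,Z^{[d]})^2+a/d$.

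For the second inequality, let $W$ be optimal in (1), and write $Q=Q(A,Z)$. We build a rotation by orthogonalizing independent copies of $W$, one block at a time. The main point is that removing a block does not, to leading order, increase the expected cost of the remaining problem. We will show that
$$\operatorname{dist}(A,Z^{[d]})^2\le2Q\log(1/\theta)+\theta+O(d^{-1/2})\qquad(\theta_0\le\theta\le1),\tag{2}$$
where implied constants depend only on $r$, $a$ and $\theta_0>0$. For $\theta=\max(Q,\theta_0)$ the right-hand side is at most $\psi(\sqrt Q)^2+\theta_0+o(1)$. Since $\theta_0$ is arbitrary, (2) proves the proposition.

**The construction.** Start from $P_0=I$. At step $t$ we have a projection $P=P_t$ of rank $m=m_t=d-ta$. Draw a fresh copy $W_t$ of $W$ and put
$$V=\sqrt{a/m}\,PW_t,\qquad\text{so that}\qquad\mathbf E[VV^T\mid P]=\tfrac amP.$$
Write $V=J(V^TV)^{1/2}$, where $J=J_t$ is an isometry from $\mathbb R^a$ into the range of $P$. Set $P_{t+1}=P-JJ^T$. Stop at the index $T$ with $\theta d\le m_T<\theta d+a$.

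**Each $V$ is nearly an isometry.** We claim that, uniformly in $t$,
$$\mathbf E\|V-J\|_F^2=O(1/d).\tag{3}$$
Define $\mathcal M(H)=\mathbf E\,W^THW$. This map is positive and preserves the trace, so it contracts the trace norm of symmetric matrices. Let $D_t=\frac am\mathcal M(P)-I=\mathbf E[V^TV\mid P]-I$, and note that $D_0=0$.

Given $P$, the columns of $V$ are jointly Gaussian, each with covariance at most $(a/m)P$. By Wick's formula, each entry of $V^TV$ has conditional variance at most $2a^2/m$. Since $\|V-J\|_F\le\|V^TV-I\|_F$, it follows that
$$\mathbf E\big[\|V-J\|_F^2\mid P\big]\le\|D_t\|_F^2+O(1/d).\tag{4}$$
A direct calculation gives
$$D_{t+1}-D_t=-\frac a{m-a}\,\mathcal M\big(JJ^T-\mathbf E[VV^T\mid P]\big).$$
This increment has norm $O(1/d)$. By (4) and Cauchy–Schwarz, its conditional mean has norm $O\big((\|D_t\|_F+d^{-1/2})/d\big)$. Therefore
$$\mathbf E\|D_{t+1}\|_F^2\le\big(1+O(1/d)\big)\mathbf E\|D_t\|_F^2+O(1/d^2).$$
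There are at most $d$ steps, so $\mathbf E\|D_t\|_F^2=O(1/d)$. Together with (4), this proves (3).

**The remaining cost does not grow.** Let $\mathbf E_W$ denote expectation over a further independent copy $W$. Define
$$R=PAPW-PWZ,\qquad\mathcal E(P)=\mathbf E_W\|R\|_F^2,\qquad\Gamma=\mathbf E_W[RW^T]P,\qquad e_t=PAJ-JZ.$$
Thus $\mathcal E(I)=rdQ$, and $e=e_t$ is the error made by the new block. The residual $R$ for $P_{t+1}$ is $(P-JJ^T)(R-eJ^TW)$. Using $\mathbf E\,WW^T=I$, we obtain
$$\begin{aligned}\mathcal E(P_{t+1})={}&\mathcal E(P)-2\langle\Gamma J,e\rangle+\|e\|_F^2\\&-\Big(\mathbf E_W\|J^TR\|_F^2-2\langle J^T\Gamma J,J^Te\rangle+\|J^Te\|_F^2\Big).\end{aligned}$$
Complete the square in $J^Te$, and use $\|J^T\Gamma J\|_F\le\|\Gamma J\|_F$. This gives
$$\mathcal E(P_{t+1})-\mathcal E(P)\le\|e\|_F^2-\mathbf E_W\|J^TR\|_F^2-2\langle\Gamma J,e\rangle+\|\Gamma J\|_F^2.\tag{5}$$

The right-hand side is a quadratic form in $J$. Its norm is $O(1)$, because $\Gamma_j=P(A_j-\mathbf E\,WZ_jW^T)P$ has operator norm at most 1 and $\mathbf E_WR_jR_j^T\preceq4I$. By (3), replacing $J$ with $V$ throughout changes its expectation by $O(d^{-1/2})$. After this replacement, the four terms have conditional expectations
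$$\tfrac am\mathcal E(P),\qquad-\tfrac am\mathcal E(P),\qquad-\tfrac{2a}m\|\Gamma\|_F^2,\qquad\tfrac am\|\Gamma\|_F^2.$$
Their sum is nonpositive. Summing (5) over the steps gives $\mathbf E\,\mathcal E(P_t)\le rdQ+O(\sqrt d)$. The same replacement, applied to $\|e\|_F^2$ alone, now gives
$$\mathbf E\|e_t\|_F^2\le\frac a{m_t}\,rdQ+O(d^{-1/2}).$$

**Assembling the rotation.** Complete $[J_0,\dots,J_{T-1}]$ to an orthogonal matrix $O$, and consider $O^TAO-Z^{[d]}$. The part of its $t$th block column on or below the diagonal has squared norm $\|e_t\|_F^2$. The final $m_T\times m_T$ corner has squared norm at most $rm_T$. By symmetry,
$$\|O^TAO-Z^{[d]}\|_F^2\le2\sum_{t<T}\|e_t\|_F^2+rm_T.$$
Finally, $\sum_{t<T}a/m_t\le\log(d/m_T)\le\log(1/\theta)$. Taking expectations and dividing by $rd$ proves (2). ∎

### 4.2 Proof of Proposition 2

We solve (1) by a number of gradient steps that does not depend on $d$, and then approximate each step by a polynomial. In this proof, $C$ depends only on $a$.

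The covariance of $W$ is an $a\times a$ array $K\succeq0$ of $d\times d$ blocks $K_{st}$, where $K_{st}$ is the covariance of columns $s$ and $t$. Define its two marginals by
$$K'=\sum_sK_{ss},\qquad K''=\big(\tfrac1d\operatorname{tr}K_{st}\big)_{s,t}.$$
The constraints in (1) are $K'=I_d$ and $K''=I_a/a$, and they imply $K\preceq aI$. Use the inner product $\langle K,L\rangle=\frac1d\operatorname{tr}KL$, and put $H=\frac2r\sum_jZ_j\otimes A_j$, which has operator norm at most 2. Then
$$Q(A,Z)=\frac1r\sum_j\Big(\frac{\operatorname{tr}A_j^2}d+\frac{\operatorname{tr}Z_j^2}a\Big)-\max_{K\text{ feasible}}\langle H,K\rangle.\tag{6}$$

Let $\mathcal K=\{K:0\preceq K\preceq aI\}$, and measure infeasibility by
$$\nu(K)^2=\tfrac1d\|K'-I\|_F^2+\|aK''-I\|_F^2.$$
We claim that for every $K\in\mathcal K$ there is a feasible $K_2$ with $\frac1d\|K-K_2\|_*\le C\nu(K)$. As in classical transport [21], we shrink $K$ and then add a product term.

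Put $\nu=\nu(K)$ and $S=\max(K',1)^{-1/2}$, with the maximum applied to the eigenvalues. Let
$$K_1=(1+\nu)^{-1}(I\otimes S)K(I\otimes S).$$
Then $K_1'\preceq I$ and $K_1''\preceq K''/(1+\nu)\preceq I/a$. Also $\frac1d\|K-K_1\|_*\le C\nu$, since $\|I-S\|_F\le\nu\sqrt d$. The missing mass $\kappa=1-\frac1d\operatorname{tr}K_1$ lies in $[0,C\nu]$. If $\kappa=0$, take $K_2=K_1$. Otherwise take
$$K_2=K_1+\kappa^{-1}(I/a-K_1'')\otimes(I-K_1').$$
This matrix is feasible, and $\frac1d\|K_2-K_1\|_*=\kappa$. The claim follows.

Hence the maximum in (6) is within $\max_\nu(C\nu-\lambda\nu^2)=O(1/\lambda)$ of
$$\max_{K\in\mathcal K}\ \langle H,K\rangle-\lambda\nu(K)^2.$$
This objective is concave, and its gradient is
$$H-2\lambda\,I\otimes(K'-I)-2a\lambda\,(aK''-I)\otimes I.$$
The gradient is $C\lambda$-Lipschitz, and $\mathcal K$ has diameter at most $C$. So $T$ steps of projected gradient ascent from $K=0$ leave an error of at most $C\lambda/T$ [22, Theorem 3.1]. Choose $\lambda$ and then $T$, independently of $d$ and $A$, so that the total error is at most $\gamma/2$.

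Projection onto $\mathcal K$ clips the eigenvalues to $[0,a]$. If an iterate has its spectrum in $[-1,a+1]$, the next matrix to be clipped has its spectrum in a fixed bounded interval. Replace the clipping function by a polynomial within $\xi\le1$ of it on that interval. The modified iterates keep their spectra in $[-1,a+1]$. The exact steps are nonexpansive, so the last iterate moves by at most $CT\xi$. For small $\xi$ its objective value changes by at most $\gamma/2$.

By induction, every block of every modified iterate is a linear combination of products $A_w$ and the identity. Its coefficients are polynomials in the moments of $A$, and these polynomials do not depend on $d$. The final objective value is therefore a fixed polynomial in finitely many moments. Substituting it in (6) gives $\pi_Z$. ∎

## 5 Moments and Total Variation Distance

In this section we prove Theorem 1. We first show that polynomials of bounded degree cannot separate $P_A$ from $P_B$. We then use the spectral gap of the rotation group to show that the score $\nabla\log p_A$ of the density $p_A$ is nearly a polynomial. Together these facts show that the two scores are close wherever both densities are large. The Poincaré inequality then forces the laws to be nearly equal or nearly singular, and a continuity argument excludes the second case.

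Throughout, $C$ depends only on $r,k,\eta$, and
$$\rho=\sqrt{n/d},\qquad\delta=d\rho^{k+1}.$$
We may assume that $\delta$ is below any fixed small constant, since otherwise the theorem is trivial. Then $\rho$ is small and $d\ge\rho^{-2}$ is large.

Stack the samples as the rows of an $N\times d$ matrix $Y$, with $N=rn$. A function is *invariant* if $F(YO)=F(Y)$ for all $O\in O(d)$, and a vector field is *equivariant* if $v(YO)=v(Y)O$. An invariant function has the same law under $P_A$ as under the Gaussian measure $\gamma_A$ given by $\Sigma=A$. We may therefore apply three standard dimension-free Gaussian inequalities to invariant quantities:

- the Poincaré inequality, $\mathbf{Var}\,F\le\mathbf E|\nabla F|^2$;
- hypercontractivity, $\|G\|_4\le C\|G\|_2$, for scalar or vector polynomials of degree at most $4k$;
- the bound $\|\nabla G\|_2\le C\|G\|_2$, for polynomials of degree at most $4k$.

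We write $\|\cdot\|_A$ for the norm of $L^2(P_A)$.

We also use Hermite expansions. Let $\gamma=N(0,\mathsf C)$ with $\eta I\preceq\mathsf C\preceq I$, and let $F\in L^2(\gamma)$. The function $\Phi(x,\mathsf C')=\int F\,dN(x,\mathsf C')$ is smooth near $(0,\mathsf C)$. It satisfies the heat equation: its derivative in the covariance, in direction $\mathsf H$, is $\frac12\langle\nabla_x^2\Phi,\mathsf H\rangle$. Put $T_l(F)=\nabla_x^l\Phi(0,\mathsf C)$. The Hermite component $F_l$ of degree $l$ satisfies
$$\eta^l\|T_l(F)\|^2\le l!\,\|F_l\|_2^2\le\|T_l(F)\|^2,\tag{7}$$
where tensors carry the Hilbert–Schmidt norm. We write $F_{\le l}=F_0+\dots+F_l$.

### 5.1 Polynomial Tests

**Lemma 3.** *Every invariant polynomial $G$ of degree at most $4k$ satisfies $|\mathbf E_BG-\mathbf E_AG|\le C\delta\|G\|_A$.*

*Proof.* Normalize $\|G\|_A=1$, and let $g(\Sigma)=\mathbf E_\Sigma G$. This is a polynomial of degree at most $2k$ in $\Sigma$, and it is invariant under simultaneous conjugation. A change $H$ in $\Sigma$ changes the covariance of $Y$ by a matrix of Frobenius norm $\sqrt n\|H\|_F$. The heat equation and (7) therefore give
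$$\|\nabla^lg(A)\|\le n^{l/2}\|T_{2l}(G)\|\le Cn^{l/2}.\tag{8}$$

The invariant polynomials of a tuple of symmetric matrices are generated by the traces of words [23]. Taking one word from each class under cyclic shift and reversal, we can write
$$g=\sum_{|\alpha|\le2k}c_\alpha M_\alpha,\qquad M_\alpha(\Sigma)=\prod_w(\operatorname{tr}\Sigma_w-\operatorname{tr}A_w)^{\alpha_w},\qquad|\alpha|=\sum_w\alpha_w|w|.$$
We need two estimates on these monomials.

First, $\|\nabla^lM_\alpha(A)\|\le Cd^{l/2}$. Indeed, each factor vanishes at $A$, so it must be differentiated at least once. Its $i$th derivative is a bounded sum of multilinear forms $\operatorname{tr}(H^{(1)}U_1\cdots H^{(i)}U_i)$, where the $U_s$ have operator norm at most 1. Such a form has norm at most $\prod_s\|U_s\|_F\le d^{i/2}$.

Second,
$$\Big\|\sum_{|\alpha|=l}c_\alpha\nabla^lM_\alpha\Big\|^2\ge C^{-1}d^l\sum_{|\alpha|=l}c_\alpha^2.$$
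To see this, call a tensor *elementary* if it is obtained by assigning a population to each of $l$ matrix slots and contracting the $2l$ indices along a perfect matching. For $|\alpha|=l$, the constant tensor $\nabla^lM_\alpha$ is a nonzero combination of elementary tensors, with coefficients independent of $d$. The cycles of an elementary tensor spell out the words in $\alpha$, so different $\alpha$ use disjoint sets of them. Each elementary tensor has squared norm $d^l$, and distinct ones have inner product between 0 and $d^{l-1}$. The estimate follows because $d$ is large.

These two estimates and (8) give $|c_\alpha|\le C\rho^{|\alpha|}$, by downward induction on $|\alpha|$. Now $\operatorname{tr}B_w-\operatorname{tr}A_w$ vanishes for $|w|\le k$, and it is always at most $2d$ in absolute value. Hence $\rho^{|w|}|\operatorname{tr}B_w-\operatorname{tr}A_w|\le2\delta\le1$ for all $w$. It follows that $|g(B)-g(A)|\le\sum_{\alpha\ne0}|c_\alpha M_\alpha(B)|\le C\delta$. ∎

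### 5.2 The Score Is Nearly a Polynomial

The measure $\gamma_A$ is not rotation invariant, so the Hermite components of an invariant function need not be invariant. The next lemma controls this effect when there are few rows.

**Lemma 4.** *Let $\gamma$ be the law of a matrix with at most $2N$ independent centered Gaussian rows in $\mathbb R^d$, each with covariance between $\eta I$ and $I$. Suppose $F\in L^2(\gamma)$ is invariant, and is orthogonal to every invariant polynomial of degree at most $2k$. Then $\|F_{\le2}\|_2\le C\rho^k\|F\|_2$.*

*Proof.* Let $\mathcal I$ be the orthogonal projection onto the tensors fixed by $SO(d)$. For orders below $d$, these tensors are also fixed by $O(d)$. We first show that every invariant $R\in L^2(\gamma)$ satisfies
$$\|T_l(R)-\mathcal I\,T_l(R)\|\le C\rho\,\|T_{l+2}(R)\|.\tag{9}$$

Let $K$ be an antisymmetric $d\times d$ matrix, acting on each row. Invariance of $R$ gives $\Phi(e^{tK}x,e^{tK}\mathsf Ce^{-tK})=\Phi(x,\mathsf C)$. Differentiating at $t=0$ gives
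$$\langle\nabla_x\Phi,Kx\rangle+\tfrac12\langle\nabla_x^2\Phi,K\mathsf C-\mathsf CK\rangle=0.$$
Now differentiate $l$ times at $x=0$. Up to sign, the Lie algebra action $K\cdot T_l$ equals the contraction of $T_{l+2}$ with $\frac12(K\mathsf C-\mathsf CK)$. This last matrix is linear in $K$ and has Frobenius norm at most $\sqrt{2N}\|K\|_F$. Summing over the orthogonal basis $K_{st}=e_se_t^T-e_te_s^T$, we obtain
$$\sum_{s<t}\|K_{st}\cdot T_l\|^2\le4N\|T_{l+2}\|^2.$$
The left-hand side is the quadratic form of the Casimir operator of $SO(d)$. On the irreducible representation with highest weight $\lambda$, this operator is the scalar $\sum_i\lambda_i(\lambda_i+d-2i)$, which is at least $d-1$ unless $\lambda=0$. So the left-hand side is at least $(d-1)\|T_l-\mathcal I\,T_l\|^2$. This proves (9).

Invariant functions are even, so only even degrees occur. Fix an even $l\le2k$. If $T$ is a symmetric tensor of order $j$ fixed by $O(d)$, then $\langle T,Y^{\otimes j}\rangle/j!$ is an invariant polynomial. Its coefficient $T_j$ equals $T$, and its higher coefficients vanish. Working down from $j=l$, we can thus find an invariant polynomial $G$ of degree at most $l$ such that $R=F-G$ has $\mathcal I\,T_j(R)=0$ for all $j\le l$.

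By (9), $\|T_j(R)\|\le C\rho\|T_{j+2}(R)\|$ for $j\le l$. Also $T_{l+2}(R)=T_{l+2}(F)$. Hence (7) gives $\|R_{\le l}\|_2\le C\rho\|F_{l+2}\|_2$. Since $F_{\le l}$ is orthogonal to $G$,
$$\|F_{\le l}\|_2\le\|F_{\le l}-G\|_2=\|R_{\le l}\|_2\le C\rho\,\|F_{\le l+2}\|_2.$$
Apply this for $l=2,4,\dots,2k$. ∎

Let $s_A=\nabla\log p_A$. This field is equivariant. It is also square integrable, being a conditional expectation of a Gaussian score. Let $\mathcal V$ be the space of equivariant polynomial fields of degree at most $2k-1$, and let $q_A$ be the projection of $s_A$ onto $\mathcal V$ in $L^2(P_A)$. Define $s_B$ and $q_B$ in the same way from $P_B$.

**Lemma 5.** *We have $\|s_A-q_A\|_A\le C\delta$ and $\|s_B-q_B\|_B\le C\delta$.*

*Proof.* Put $u=s_A-q_A$. Let $Y\sim\gamma_A=N(0,\mathsf C)$, and let $Y'$ be an independent standard Gaussian matrix of the same shape. The function $F(Y,Y')=\langle u(Y),Y'\rangle$ is invariant, and $\|F\|_2=\|u\|_A$. If $G$ is an invariant polynomial of degree at most $2k$, then $v(Y)=\mathbf E_{Y'}[G(Y,Y')Y']$ lies in $\mathcal V$. So $\mathbf E\,FG=\mathbf E\langle u,v\rangle=0$, and Lemma 4 applies to $F$.

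The gradient $\nabla p_A$ is an average of gradients of rotated Gaussian densities. Since $u$ is equivariant and orthogonal to $q_A$,
$$\|u\|_A^2=\int\langle\nabla p_A,u\rangle=-\mathbf E\langle\mathsf C^{-1}Y,u(Y)\rangle=-\mathbf E\big[F\cdot\langle\mathsf C^{-1}Y,Y'\rangle\big].$$
The last factor is a quadratic polynomial with $L^2$ norm at most $\sqrt{Nd/\eta}\le Cd\rho$. Therefore $\|u\|_A^2\le Cd\rho\,\|F_{\le2}\|_2\le Cd\rho^{k+1}\|u\|_A$. The proof for $B$ is identical. ∎

The projected score can be computed from polynomial moments by integration by parts, as in score matching [24]. This lets us compare $q_A$ with $q_B$.

**Lemma 6.** *We have $\|q_A-q_B\|_B\le C\delta$.*

*Proof.* Put $v=q_A-q_B$ and $G=\langle q_A,v\rangle+\operatorname{div}v$. Then $G$ is an invariant polynomial of degree at most $4k$. Integration by parts gives $\mathbf E_A\operatorname{div}v=-\mathbf E_A\langle s_A,v\rangle=-\mathbf E_A\langle q_A,v\rangle$, and likewise for $B$. Hence
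$$\mathbf E_AG=0,\qquad\mathbf E_BG=\|v\|_B^2.$$
Integration by parts for the field $Gv$ gives
$$\|G\|_A^2=\mathbf E_A\big[G\langle q_A-s_A,v\rangle\big]-\mathbf E_A\langle\nabla G,v\rangle\le C\|G\|_A\|v\|_A.$$
The inequality uses Hölder's inequality, Lemma 5, and the two Gaussian bounds for polynomials. Lemma 3 now gives $\|v\|_B^2\le C\delta\|v\|_A$.

Finally, apply Lemma 3 and hypercontractivity to the invariant polynomial $|v|^2$. This gives $\|v\|_B^2\ge(1-C\delta)\|v\|_A^2\ge\frac12\|v\|_A^2$, and the lemma follows. ∎

### 5.3 Proof of Theorem 1

Let $\phi=p_A/(p_A+p_B)$. This function is invariant, and $\nabla\phi=\phi(1-\phi)(s_A-s_B)$. Both $p_A\phi^2(1-\phi)^2$ and $p_B\phi^2(1-\phi)^2$ are at most $\min(p_A,p_B)$. The Poincaré inequality and Lemmas 5 and 6 therefore give
$$\begin{aligned}\mathbf{Var}_A\phi+\mathbf{Var}_B\phi&\le2\int\min(p_A,p_B)\,|s_A-s_B|^2\\&\le4\|s_A-q_A\|_A^2+4\|s_B-q_A\|_B^2\le C\delta^2.\end{aligned}$$

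Define
$$\Delta=\frac12\int\frac{(p_A-p_B)^2}{p_A+p_B}\in[0,1].$$
The mean of $\phi$ is $(1+\Delta)/2$ under $P_A$ and $(1-\Delta)/2$ under $P_B$. Its variance under their equal mixture is $\Delta/4$. The law of total variance gives
$$\Delta(1-\Delta)=2(\mathbf{Var}_A\phi+\mathbf{Var}_B\phi)\le C\delta^2.\tag{10}$$

For $0\le t\le1$, the tuples $(1-t)I+tA$ and $(1-t)I+tB$ also satisfy the hypotheses of the theorem. So (10) holds for their discrepancy $\Delta_t$, with the same constant. Since $\delta$ is small, $\Delta_t$ never equals $1/2$. The densities are continuous in $t$ in $L^1$, so $\Delta_t$ is continuous, and $\Delta_0=0$. Hence $\Delta=\Delta_1<1/2$, and (10) gives $\Delta\le C\delta^2$. By Cauchy–Schwarz, $d_{TV}(P_A,P_B)\le\sqrt\Delta\le C\delta$. ∎

## 6 Examples and Limitations

**Recoverable models.** In each of the following cases, Algorithm 2 reaches any fixed accuracy with $d^{1-c}$ samples. It is not told the relevant basis.

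1. *Common principal components.* Commuting matrices have $h_1=0$.
2. *Two "two-spike" populations.* If $r=2$ and each matrix has two distinct eigenvalues, then $h_2=0$ by Jordan's decomposition of a pair of projections. The algorithm recovers the distribution of principal angles between the eigenspaces.
3. *Local correlations.* Suppose that, in some basis, all the matrices have bounded bandwidth or are supported on one planar graph of bounded degree. Deleting $\epsilon d$ edges leaves components of bounded size [25], so $h_b\to0$ uniformly as $b\to\infty$.

**Unrecoverable models.** Take two matrices with independent, uniformly random eigenbases. Suppose that neither limiting spectral distribution is a point mass, and that one of them has at least three points in its support. The limit algebra is a free product with an interpolated free group factor as a direct summand [26], so it is not amenable. Thus a two-spike matrix can be recovered jointly with another two-spike matrix, but not with a generic three-spike matrix.

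**Groups.** Let a residually finite group be generated by involutions $g_1,\dots,g_r$. Put $\Sigma_j=(2I+g_j)/3$ in the regular representations of a chain of finite quotients that separates points. If the group is infinite, the dimensions grow and the limit algebra is the group von Neumann algebra. Corollary 2 then says that this limit can be estimated consistently exactly when the group is amenable.

**Limitations.** The exponent $c$ in Theorem 2(a) comes from nested polynomial approximations and is very small. We make no claim about practical performance. We do not know whether the factor $\sqrt{\log(e/h)}$ is necessary. Our lower bound rules out every polynomial saving over $d$ samples, but we do not prove that every nonamenable limit requires $\Omega(d)$ samples.

# Supplementary Material

## A Proof of Proposition 3

We use Connes's theorem [12] in the following form. Let $M$ be a tracial von Neumann algebra with separable predual. Suppose that the identity map of $M$ is a pointwise ultraweak limit of compositions $M\to M_a(\mathbb C)\to M$ of normal unital completely positive maps. Then $M$ is amenable.

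In a tracial ultraproduct $\mathcal N$ of the algebras $M_d(\mathbb C)$, the elements $x_j=(\Sigma_j^{(d)})_d$ generate a copy of $M=M_\mu$. For a von Neumann subalgebra $\mathcal F$, let $E_{\mathcal F}$ be the trace-preserving conditional expectation onto it.

**If $h_*=0$, then $M$ is amenable.** This argument follows Jung [13]. Fix $\gamma>0$. By Lemma 1 there is a pattern $Z\in\mathcal T_a$ with $\operatorname{dist}(\Sigma^{(d)},Z^{[d]})\le\gamma$ for infinitely many $d$. Form $\mathcal N$ along these dimensions. The rotated copies of $Z^{[d]}$ define contractions $z_j$ in a unital subalgebra $\mathcal F\cong M_a(\mathbb C)$, with $\|x_j-z_j\|_2\le\sqrt r\gamma$. For every word $w$,
$$\|E_ME_{\mathcal F}(x_w)-x_w\|_2\le\|E_{\mathcal F}(x_w)-x_w\|_2\le\|z_w-x_w\|_2\le|w|\sqrt r\,\gamma.$$
The maps $E_ME_{\mathcal F}$ contract $\|\cdot\|_2$, and the words span a dense subspace of $M$ in this norm. So these maps tend pointwise to the identity as $\gamma\to0$, and Connes's theorem applies.

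**If $M$ is amenable, then $\lim_b\limsup_dh_b=0$.** Fix $0<\gamma<1/2$ and a free ultrafilter $\omega$. Choose a finite-dimensional unital $*$-subalgebra $\mathcal F\subset M$ with $\|x_j-E_{\mathcal F}x_j\|_2\le\gamma$ for all $j$. Matrix units lift from the ultraproduct. So the inclusion $\mathcal F\subset\mathcal N$ is represented by $*$-homomorphisms $\mathcal F\to M_d(\mathbb C)$, which need not be unital.

The images of the $E_{\mathcal F}x_j$ are positive contractions. In some complex orthonormal basis they are block diagonal, with blocks of size at most $\dim\mathcal F$. Now regard $\mathbb C^d$ as $\mathbb R^{2d}$. This doubles the block sizes and turns $\Sigma^{(d)}$ into $\Sigma^{(d)}\oplus\Sigma^{(d)}$. Therefore
$$\lim_\omega h_{2\dim\mathcal F}\big(\Sigma^{(d)}\oplus\Sigma^{(d)}\big)\le\gamma.$$
By Lemma 1 and Proposition 1, some fixed $Z\in\mathcal T_a$ has $\lim_\omega Q(\Sigma^{(d)}\oplus\Sigma^{(d)},Z)\le4\gamma^2$.

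By Proposition 2, $Q(\cdot,Z)$ is a uniform limit of polynomials in the moments. Hence $Q(\Sigma^{(d)}\oplus\Sigma^{(d)},Z)=Q(\Sigma^{(d)},Z)$, and this quantity converges along the whole sequence. Proposition 1 now gives $\limsup_dh_a(\Sigma^{(d)})\le\psi(2\gamma)$. Let $\gamma\to0$. ∎

## B Proof of Corollary 1

Put
$$\Omega_d(\xi)=\max\big\{|f_d(A)-f_d(B)|:\ |m_k(A)-m_k(B)|\le\xi\big\}.$$

**Lower bound.** Take a pair attaining $\Omega_d(0)$, and apply $X\mapsto\theta I+(1-\theta)X$ to both tuples. Their moments still agree, and their values of $f_d$ differ by at least $\Omega_d(0)-2\theta$. By Theorem 1, their data have total variation distance $o(1)$. The two-point bound gives risk at least $\Omega_d(0)/2-\theta-o(1)$, and $\theta>0$ is arbitrary.

**Upper bound.** By Fact 1 there is $\xi_d\to0$ such that $|\hat m-m_k(\Sigma)|\le\xi_d$ with probability $1-o(1)$, uniformly over the populations. Output the midpoint of the range of $f_d$ on $\{A:|m_k(A)-\hat m|\le\xi_d\}$, or $f_d(0)$ if that set is empty. Since $f_d$ varies by at most 1, the risk is at most $\Omega_d(2\xi_d)/2+o(1)$.

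It remains to show that $\Omega_d(2\xi_d)\le\Omega_d(0)+o(1)$. Take pairs $A,B$ attaining $\Omega_d(2\xi_d)$. It suffices to argue along subsequences on which all of their moments converge. Fix $\theta\in(0,1)$, and compress each tuple to a uniformly random subspace of dimension $d-\lceil\theta d\rceil$.

A uniformly random projection is asymptotically free from a bounded, convergent, deterministic tuple [27], and normalized traces concentrate on the orthogonal group. So the moments of degree at most $k$ of a compression converge in probability. Their limits depend only on $\theta$ and on the limit of $m_k$ for the original tuple. We can therefore choose compressions $A',B'$ with $m_k(A')-m_k(B')\to0$.

Lemma 2, with $p=\lceil\theta d\rceil$, pads these to tuples in $\mathcal T_d$ with equal $m_k$. The padded tuples lie within $\sqrt{2p/d}$ of $A$ and $B$ respectively. Hence $\Omega_d(2\xi_d)\le\Omega_d(0)+2\sqrt{2\theta}+o(1)$, and $\theta$ is arbitrary. ∎
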